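# An integral test for differentiability of the decoupling field in the utility maximization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Forward-Backward SDE of utility maximization on the real line, with continuous prices and a bounded liability. We ask for which utility functions its decoupling field is differentiable in wealth in every market. For $C^2$ utilities with reasonable asymptotic elasticity and nonincreasing absolute risk aversion, we prove that this holds if and only if an explicit integral diverges. When the integral converges, we construct a market driven by two Brownian motions in which the decoupling field has a kink at the optimal wealth. The second derivative that enters the associated Backward Stochastic PDE then fails to exist.

## 1. Introduction

Let discounted asset prices be given by a continuous $\mathbb R^d$-valued semimartingale $S$ on $(\Omega,\mathcal F,P)$. The filtration $(F_t,\ t\in[0,T])$ satisfies the usual conditions, $F_0$ is trivial and $F_T=\mathcal F$.

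Throughout, the utility function $U\in C^2(\mathbb R)$ satisfies $U'>0$, $U''<0$, the normalization $U(0)>0$, and
$$
U'(-\infty)=\infty,\quad U'(\infty)=0,\quad \limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1<\liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}. \tag{1}
$$
Its absolute risk aversion is $A=-U''/U'$. The conjugate $\widetilde U(y)=\sup_x(U(x)-xy)$ is positive. By [14, Corollary 4.2], for each $c>0$ there is a constant $C$ with
$$
\widetilde U(cy)\le C\,\widetilde U(y),\qquad y>0. \tag{2}
$$
We write $\mathcal M^e$ and $\mathcal M^a$ for the sets of equivalent and of absolutely continuous local martingale measures. A subscript $U$ adds the requirement $E\widetilde U(dQ/dP)<\infty$.

**Definition 1.** A *market* is a model as above with $\mathcal M^e_U\ne\emptyset$, together with a bounded $F_T$-measurable liability $H$.

Let $\Pi$ be the class of $S$-integrable $\pi$ such that $\pi\cdot S$ is a supermartingale under every $Q\in\mathcal M^a_U$. The dynamic value function is
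$$
V(t,x)=\operatorname*{ess\,sup}_{\pi\in\Pi}E\Big[U\Big(x+\int_t^T\pi\,dS+H\Big)\Big|F_t\Big].
$$

Write $dS=dM+d\langle M\rangle\lambda$, with $M$ a continuous local martingale. There are two descriptions of the optimal wealth. The first, for $U\in C^3$ and a continuous filtration, is the FBSDE of [2] and [12]:
$$
\begin{aligned}
dX&=-\Big(\lambda\frac{U'}{U''}+Z\Big)^TdS,\qquad X_0=x,\qquad Y_T=H,\\
dY&=\Big(\lambda\frac{U'}{U''}-\frac\lambda2\frac{U'''(U')^2}{(U'')^3}+Z\Big)^Td\langle M\rangle\lambda-\frac{U'''}{2U''}\,d\langle N\rangle+Z^TdM+dN .
\end{aligned} \tag{3}
$$
Here the derivatives of $U$ are evaluated at $X+Y$. The second is the BSPDE with its wealth equation:
$$
\begin{aligned}
dV&=\frac{(\varphi'+\lambda V')^Td\langle M\rangle(\varphi'+\lambda V')}{2V''}+\varphi^TdM+dL,\qquad V(T,x)=U(x+H),\\
dX_t&=-\frac{(\varphi'+\lambda V')^T}{V''}(t,X_t)\,dS_t .
\end{aligned} \tag{4}
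$$
The local martingales $N$ and $L$ are orthogonal to $M$.

Mania and Tevzadze [9] proved that (3) has a solution without any bounds on $A$. Under regularity assumptions on $V$, they linked (3) and (4) by the relation $Y_t=u(t,X_t)$, where
$$
u(t,x)=-\widetilde U'(V'(t,x))-x. \tag{5}
$$
By the *decoupling field* we always mean this function. Their first regularity assumption is that $V(t,\cdot)\in C^2$, or equivalently $u(t,\cdot)\in C^1$. Since (3) is solvable for every smooth utility, it is natural to ask:

*For which utility functions is the decoupling field differentiable in every market?*

The general positive results known to us assume that risk aversion lies between two positive constants. On the half-line, Kramkov and Sîrbu [5] proved two-times differentiability under such bounds on relative risk aversion and a sigma-boundedness condition. They showed by examples that the bounds cannot simply be omitted. Further counterexamples, with discontinuous prices, are given in [10]. On the real line, two-sided bounds on $A$ are used in [7] and [8] for the dynamic value function, and in [1] for Lipschitz decoupling fields in diffusion models.

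Our goal is an exact answer for nonincreasing $A$. Put
$$
G(z)=1+|U(z)|+(1+|z|)U'(z),\qquad w(z)=\frac{G(z)}{U'(z)},
$$
and, for $s\ge1$,
$$
R(s)=\sup_{z\in\mathbb R}\frac{s}{(s+w(z))A(z)},\qquad B(s)=\sup_{z\ge -s}\frac{sA(z)}{s+w(z)}. \tag{6}
$$
Both functions are nondecreasing, and $R(s)/s$ is nonincreasing. Theorem 4 states that, for nonincreasing $A$, the decoupling field is differentiable in every market if and only if
$$
\int_1^\infty\frac{ds}{s\sqrt{A(-s)R(s)}}=\infty. \tag{7}
$$
For example, if $A$ is also bounded and equals $x^{-\beta}$ for large $x$, with $0\le\beta<1$, the condition is $\beta\le2/3$. The condition fails for the aggregate utility of an exponential and a logarithmic investor.

Section 2 linearizes the optimality conditions. Section 3 proves sufficiency, in a form that covers non-monotone $A$ and includes the case of two-sided bounds. Section 4 computes one-sided derivatives and proves necessity. We treat only differentiability in $x$, not the remaining regularity assumptions of [9].

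The two quadratic problems of Section 4 are the analogues of those introduced in [5], where their values are reciprocal. We show that with unbounded $A$ they need not be, and that they then give the two sides of a kink. This parallels the Lavrentiev phenomenon in weighted Sobolev spaces [15], and the integrability conditions that exclude it there (see [16]) suggested the form of (7). Examples of orthogonal martingales whose product differs from the factors as regards uniform integrability go back to [6] and [13].

## 2. Dependence of the optimal solutions on the initial capital

Fix a market and $t\in[0,T]$. All processes are considered on $[t,T]$. We write $\mathcal M^e(t)$, $\mathcal M^a_U(t)$, and so on, for the sets of measures associated with the price process $S-S_{\cdot\wedge t}$. They contain the corresponding sets for $S$.

A *capital* is a bounded $F_t$-measurable random variable $\chi$, and a *wealth process* has the form $\chi+\int_t^\cdot\theta\,dS$. A *deflator* is a nonnegative martingale $\eta$ with $E[\eta_T(X_T-X_t)]=0$ for all bounded wealth processes $X$. Since $S$ is continuous, the product of a deflator and any wealth process is a local martingale.

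We apply [11, Theorem 1.8 and its proof] to $S-S_{\cdot\wedge t}$ with endowment $\chi+H$. It gives a wealth process $X(\chi)$ starting from $\chi$ and a measure $Q(\chi)\in\mathcal M^e_U(t)$. With $\Xi(\chi)=X_T(\chi)+H$, they satisfy:

(O1) $U'(\Xi(\chi))$ is a constant multiple of $dQ(\chi)/dP$;

(O2) $X(\chi)$ is a martingale under $Q(\chi)$ and a supermartingale under every measure in $\mathcal M^a_U(t)$.

Let $\rho(\chi)$ be the deflator with terminal value $U'(\Xi(\chi))$. The identity $U(z)=\widetilde U(U'(z))+zU'(z)$ gives
$$
E\,G(\Xi(\chi))<\infty,\qquad\text{that is,}\qquad E^{Q(\chi)}w(\Xi(\chi))<\infty. \tag{8}
$$
By concavity, every wealth process $X$ with $E^{Q(\chi)}[X_T|F_t]\le X_t$ satisfies
$$
E[U(X_T+H)|F_t]\le E[U(\Xi(\chi))|F_t]+\rho_t(\chi)(X_t-\chi). \tag{9}
$$

It follows that $V(t,x)=E[U(\Xi(x))|F_t]$. Indeed, the strategy of $X(x)$ belongs to $\Pi$. Conversely, let $\rho^0$ be the density process of a measure in $\mathcal M^e_U$. On the set $\{1/k\le\rho^0_t/\rho_t(x)\le k\}$ replace $\rho^0_T$ by $\rho_t^0\rho_T(x)/\rho_t(x)$. By (2), the new measure is again in $\mathcal M^e_U$. Letting $k\to\infty$, we see that (9) applies to $x+\int_t^\cdot\pi\,dS$ for every $\pi\in\Pi$.

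The first lemma is a no-crossing argument. Monotonicity under two-sided bounds on $A$ was proved in [7].

**Lemma 1.**

a) $X(\chi)\le X(\chi')$ on $\{\chi\le\chi'\}$.

b) If $\chi\le\chi'$, then $X(\chi)$ is a $Q(\chi')$-martingale.

c) If $\chi_n\to\chi$ a.s., then $\Xi(\chi_n)\to\Xi(\chi)$ a.s.

*Proof.* a) The process $D=X(\chi')-X(\chi)$ is a supermartingale under $Q(\chi)$ and a submartingale under $Q(\chi')$. Let $\Omega_0$ be the event that $D$ hits zero. Optional stopping at the hitting time gives
$$
E\big[1_{\Omega_0}\big(U'(\Xi(\chi))-U'(\Xi(\chi'))\big)D_T\big]\le0.
$$
Since $U'$ is strictly decreasing, $D_T=0$ on $\Omega_0$. By continuity of $D$, we get $D_T\ge0$ on $\{\chi\le\chi'\}$. The supermartingale property then gives $D\ge0$ there.

b) By a), $dQ(\chi')/dQ(\chi)$ is bounded. So the $Q(\chi')$-local martingale $X(\chi)$ is of class (D).

c) The process $X(\chi+\varepsilon)-X(\chi-\varepsilon)$ is a nonnegative $Q(\chi)$-local martingale, so its terminal value has mean at most $2\varepsilon$. This terminal value therefore decreases to zero a.s. as rational $\varepsilon\downarrow0$. Now use a). ∎

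With $\chi=\chi'$, the proof of a) shows that (O1) and (O2) determine $X(\chi)$.

In the rest of this section we assume that, for some constant $C$,
$$
\frac{U'(z)^2}{|U''(z)|}\le CG(z)\quad(z\in\mathbb R),\qquad z^2|U''(z)|\le CG(z)\quad(z\ge0). \tag{10}
$$
Fix an integer $m\ge1$ and put
$$
J=X(-m)+m+1,\qquad \Gamma=\max\{G(z):\ \Xi(-m)\le z\le\Xi(m)\}.
$$
The monotonicity of $U$ and $U'$, together with $zU'(z)\le U(z)$ for $z\ge0$, gives $\Gamma\le2G(\Xi(-m))+2G(\Xi(m))$. Hence $\Gamma$ is integrable. For capitals $-m\le\chi<\chi'\le m$, consider the difference quotients
$$
\xi=\frac{X(\chi')-X(\chi)}{\chi'-\chi}\ge0,\qquad \eta=\frac{\rho(\chi)-\rho(\chi')}{\chi'-\chi}\ge0. \tag{11}
$$

**Lemma 2.** Assume (10). There is an integrable $F_t$-measurable $\Lambda$, not depending on $\chi,\chi'$, such that
$$
\frac{\rho_t(m)^2}{\Lambda}\le\eta_t\le\Lambda,\qquad E[\eta_TJ_T^-|F_t]\le\Lambda. \tag{12}
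$$
The families $\{\eta_T\}$ and $\{\rho_T(\chi')\xi_T\}$, indexed by $\chi,\chi'$, are uniformly integrable.

*Proof.* The product of the numerators in (11) is a nonnegative local martingale. This fact and Lemma 1 b) give
$$
E[\xi_T\eta_T|F_t]\le\eta_t,\qquad E[\eta_TJ_T|F_t]=\eta_t,\qquad E[\rho_T(\chi')\xi_T|F_t]=\rho_t(\chi'). \tag{13}
$$
By the mean value theorem, $\eta_T=|U''(\Theta)|\xi_T$ with $\Xi(\chi)\le\Theta\le\Xi(\chi')$. Here $\Theta\ge J_T-m-1-\|H\|_\infty$ and $\rho_T(\chi')\le U'(\Theta)$. So (10) gives constants $C$ and $C_k$ with
$$
\eta_TJ_T^+\le\sqrt{C\Gamma\xi_T\eta_T},\quad \rho_T(\chi')\xi_T\le\sqrt{C\Gamma\xi_T\eta_T},\quad \eta_T1_{\{J_T\ge-k\}}\le\sqrt{C_k\Gamma\xi_T\eta_T}. \tag{14}
$$
Put $\Lambda=CE[\Gamma|F_t]$. By (13), (14) and the Cauchy–Schwarz inequality,
$$
\eta_t+E[\eta_TJ_T^-|F_t]=E[\eta_TJ_T^+|F_t]\le\sqrt{\Lambda\eta_t},\qquad \rho_t(m)\le\rho_t(\chi')\le\sqrt{\Lambda\eta_t}.
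$$
This proves (12). Since $E\xi_T\eta_T\le E\Lambda$ and $\Gamma$ is integrable, the right-hand sides in (14) are uniformly integrable for each $k$. Finally, $E[\eta_T1_{\{J_T<-k\}}]\le E\Lambda/k$. ∎

By (12), the function $x\mapsto\rho_t(x)$ on the rationals extends a.s. to a decreasing, locally bi-Lipschitz function on $\mathbb R$. Inequality (9), applied in both directions, shows that this function is the derivative of a version of $V(t,\cdot)$. We always use that version. Comparison with rational capitals, by (9) and Lemma 1 a), gives for every capital $\chi$
$$
V(t,\chi)=E[U(\Xi(\chi))|F_t],\qquad V'(t,\chi)=\rho_t(\chi). \tag{15}
$$
When $\chi$ is fixed we drop it from the notation and put $\alpha=A(\Xi)$.

**Definition 2.** A *solution of the variational system at $\chi$* is a pair $(\xi,\nu)$ of nonnegative $Q$-martingales such that $\xi$ is a wealth process with constant initial value, $\rho\nu$ is a deflator, and
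$$
\nu_T=\alpha\xi_T,\qquad E^Q[\nu_T\Xi^-]<\infty.
$$

For such a pair $\xi\nu$ is a nonnegative $Q$-local martingale. Hence
$$
E^Q[\alpha\xi_T^2|F_t]=E^Q[\nu_T^2/\alpha|F_t]\le\xi_t\nu_t. \tag{16}
$$

**Lemma 3.** Assume (10). Let capitals $-m\le\chi_n<\chi'_n\le m$ converge a.s. to $\chi$, and suppose that
$$
\frac{V'(t,\chi_n)-V'(t,\chi_n')}{\chi_n'-\chi_n}\to\delta\quad\text{a.s.}
$$
Then the variational system at $\chi$ has a solution with $\xi_t=1$ and $\nu_t=\delta/\rho_t$.

*Proof.* Let $\xi^n,\eta^n$ be the quotients (11). By Lemma 2 and the Dunford–Pettis theorem, along a subsequence $\eta^n_T$ and $\rho_T(\chi_n')\xi^n_T$ converge weakly in $L^1(P)$. Write the limits as $\eta_T$ and $\rho_T\xi_T$.

Each $\eta^n$ is a deflator, so the martingale $\eta$ with terminal value $\eta_T$ is a deflator too. Passing to the limit in (12) and (13) gives
$$
\eta_t=\delta,\qquad E[\eta_TJ_T^-]<\infty,\qquad E^Q\xi_T=1.
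$$
Since $\Xi\ge\Xi(-m)$, we also have $E[\eta_T\Xi^-]<\infty$.

By Lemma 1 c) and Egorov's theorem, there are sets $\Omega_k\uparrow\Omega$ on which $\Xi(\pm m)$ are bounded and $\Xi(\chi_n),\Xi(\chi_n')\to\Xi$ uniformly. On each of them $\xi^n_T\to\xi_T$ weakly in $L^1$. Two facts follow. First, $\eta_T=|U''(\Xi)|\xi_T$. Second, $E^{Q'}\xi_T\le1$ for every $Q'\in\mathcal M^e(t)$, because this holds for each $\xi^n_T$.

By the superhedging theorem [4], a nonnegative claim with the second property is dominated by the terminal value of a nonnegative wealth process starting from $1$. This process is a $Q$-supermartingale and $E^Q\xi_T=1$. It is therefore a $Q$-martingale with terminal value $\xi_T$. It remains to put $\nu=\eta/\rho$. ∎

## 3. A sufficient condition for differentiability of the decoupling field

**Theorem 1.** Suppose that $z^2|U''(z)|\le CG(z)$ for $z\ge0$ and
$$
\int_1^\infty\frac{ds}{s\sqrt{B(s)R(s)}}=\infty. \tag{17}
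$$
Then in every market and for every $t$, almost surely $V(t,\cdot)\in C^2(\mathbb R)$ with $V''<0$, and $u(t,\cdot)\in C^1(\mathbb R)$ with $1+u'>0$. The variational system at $x$ has exactly one solution with $\xi_t=1$, and
$$
V''(t,x)=E[U''(\Xi(x))\,\xi_T^2\,|F_t]. \tag{18}
$$

*Proof.* Condition (17) forces $B$ and $R$ to be finite. Finiteness of $R(1)$ gives the first inequality in (10), so Section 2 applies.

*Step 1. For every solution of the variational system, $\xi\nu$ is a $Q$-martingale.* We must show that $\Delta=E^Q[\xi_t\nu_t-\xi_T\nu_T]\ge0$ vanishes.

Take constants $p>\xi_t$ and $q>0$, and consider the $Q$-local martingale $D=(p-\xi)(q-\nu)$. Stop it at the first time when $\xi\ge p$ or $\nu\ge q$. Up to that time $0\le\xi\le p$ by continuity, so $|D|\le p(q+\nu)$ and the stopped process is a martingale. If the stopping occurs, the stopped value is nonpositive. Therefore
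$$
E^QD_t\le E^Q[(p-\xi_T)^+(q-\nu_T)^+].
$$
Since $\xi$ and $\nu$ are martingales, $\Delta=E^QD_t-E^QD_T$. Considering the four possible signs of $p-\xi_T$ and $q-\nu_T$, we obtain
$$
\Delta\le E^Q\big[q\,\xi_T1_{\{\xi_T>p\}}+p\,\nu_T1_{\{\nu_T>q\}}\big]. \tag{19}
$$

We sum (19) over a sequence of pairs $(p,q)$. For $n\ge0$ put
$$
s_n=16^n,\quad R_n=R(s_n),\quad B_n=B(s_n),\quad K_n=\sqrt{B_nR_n},
$$
$$
p_n=2^nK_n\sqrt{R_n},\qquad q_n=2^nK_n\sqrt{B_n}.
$$
Let $I=\{n:\ K_n\le2^n,\ p_n>\xi_t\}$. By (17), $\sum_n1/K_n=\infty$. The indices outside $I$ contribute a finite amount, so $\sum_{n\in I}1/K_n=\infty$. For $n\in I$,
$$
\frac{q_n}{K_n}=\frac{p_n}{R_n}=2^n\sqrt{B_n},\qquad \frac{p_n}{K_n}=\frac{q_n}{B_n}=2^n\sqrt{R_n},\qquad \frac{p_n^2}{R_n}=\frac{q_n^2}{B_n}\le s_n. \tag{20}
$$
Thus (19) becomes
$$
\frac\Delta{K_n}\le E^Q\Big[\frac{p_n}{R_n}\xi_T1_{\{\xi_T>p_n\}}+\frac{q_n}{B_n}\nu_T1_{\{\nu_T>q_n\}}\Big]. \tag{21}
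$$

Write $w=w(\Xi)$. By (6), $1/R_n\le\alpha(1+w/s_n)$. Suppose that $\xi_T>p_n$. If $w\le s_n$, then $p_n/R_n\le2\alpha\xi_T$. If $w>s_n$, then $(p_n/R_n)^2\le s_n/R_n\le2\alpha w$. In both cases
$$
\frac{p_n}{R_n}\xi_T\le2\alpha\xi_T^2+w=2\xi_T\nu_T+w.
$$
By (20), the numbers $p_n/R_n$ at least double at each step, so a finite sum of them is at most twice its largest term. Hence
$$
\sum_{n\in I}\frac{p_n}{R_n}\xi_T1_{\{\xi_T>p_n\}}\le4\xi_T\nu_T+2w.
$$
On $\{\Xi\ge-s_n\}$ we have $1/B_n\le\alpha^{-1}(1+w/s_n)$. The same argument, with $\nu_T$ and $1/\alpha$ in place of $\xi_T$ and $\alpha$, gives
$$
\sum_{n\in I}\frac{q_n}{B_n}\nu_T1_{\{\nu_T>q_n,\ \Xi\ge-s_n\}}\le4\xi_T\nu_T+2w.
$$
Finally, $\sqrt{R_n}\le2^n/\sqrt{B_0}$ for $n\in I$, so
$$
\sum_{n\in I}\frac{q_n}{B_n}\nu_T1_{\{\Xi<-s_n\}}\le\frac{\nu_T\Xi^-}{\sqrt{B_0}}\sum_{n\ge0}4^{-n}.
$$
The three bounds are $Q$-integrable by (8), (16) and Definition 2. Summing (21) gives $\Delta\sum_{n\in I}1/K_n<\infty$, and so $\Delta=0$.

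*Step 2. Uniqueness.* Let $(\xi,\nu)$ and $(\bar\xi,\bar\nu)$ be solutions at the same capital with $\xi_t=\bar\xi_t=1$. Their sum is a solution, so $(\xi+\bar\xi)(\nu+\bar\nu)$ is a $Q$-martingale. It dominates the absolute value of the local martingale $(\xi-\bar\xi)(\nu-\bar\nu)$, which is therefore a martingale. Hence $E^Q[\alpha(\xi_T-\bar\xi_T)^2]=0$, and the solutions coincide.

*Step 3. Continuous differentiability.* On the triangle $-m\le x<x'\le m$ consider
$$
\delta(x,x')=\frac{V'(t,x)-V'(t,x')}{x'-x}.
$$
By (12), this function is a.s. bounded and bounded away from zero. Let $\mu_n$ be its modulus of continuity at distance $1/n$. Choose two $F_t$-measurable rational points $(\chi_n,\chi_n')$ and $(\bar\chi_n,\bar\chi'_n)$ of the triangle, at distance at most $1/n$, whose values $\delta_n,\bar\delta_n$ differ by at least $\mu_n-1/n$.

An a.s. bounded sequence of $F_t$-measurable vectors has an a.s. convergent subsequence with $F_t$-measurable indices [3]. So we may assume that both points tend to $(\chi,\chi')$ and that $\delta_n$ and $\bar\delta_n$ converge.

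On $\{\chi<\chi'\}$ the two limits agree, by continuity of $V'(t,\cdot)$. On this set replace both points by $(0,1/n)$. Lemma 3 then yields two solutions at one capital, and Step 2 shows that the limits also agree on $\{\chi=\chi'\}$.

Thus $\mu_n\to0$ a.s., and $\delta$ extends continuously to the diagonal with positive values. As $m$ is arbitrary, $V(t,\cdot)\in C^2$ and $V''<0$. The assertion about $u$ follows from (5). Lemma 3 gives a solution at $x$ with $\nu_t=-V''(t,x)/\rho_t$, and Step 1 gives (18). ∎

**Remark 1.** If $0<c_1\le A\le c_2$, then $BR\le c_2/c_1$ and $U''$ decays exponentially at $+\infty$, so Theorem 1 applies. The proof does not use continuity of the filtration.

## 4. One-sided derivatives and necessity of condition (7)

We call $U$ *prudent* if $U''$ is nondecreasing. Since $|U''|=AU'$, this holds whenever $A$ is nonincreasing.

A prudent utility satisfies (10). Indeed, for $z\ge0$,
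$$
\tfrac12z^2|U''(z)|\le\int_0^zv|U''(v)|\,dv=U(z)-U(0)-zU'(z)\le G(z).
$$
Moreover, $\widetilde U''$ is nonincreasing. Taylor's formula at $y=U'(z)$ therefore gives
$$
\frac{y^2}{8|U''(z)|}\le\widetilde U(y/2)-\widetilde U(y)-\frac{yz}2.
$$
The right-hand side is at most $CG(z)$, by (2) and $\widetilde U(y)\le G(z)$. In particular, for prudent $U$ the decoupling field is locally Lipschitz in $x$ in every market.

Fix $t$ and a capital $\chi$. Let $\mathcal X$ be the set of nonnegative wealth processes $\xi$ with $\xi_t=1$ that are $Q$-martingales. Let $\mathcal N$ be the set of processes $\nu$ with $\nu_t=1$ such that $\rho\nu$ is a deflator. Put
$$
a=\operatorname*{ess\,inf}_{\xi\in\mathcal X}E^Q[\alpha\xi_T^2|F_t],\qquad b=\operatorname*{ess\,inf}_{\nu\in\mathcal N}E^Q[\nu_T^2/\alpha|F_t]. \tag{22}
$$
We call the conditional expectations in (22) the *costs* of $\xi$ and $\nu$. Subscripts $\pm$ denote right and left derivatives in $x$.

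**Theorem 2.** Let $U$ be prudent.

a) The derivative $V''_+(t,\chi)$ exists a.s. and equals $-aV'(t,\chi)$.

b) If $X(\chi)$ is a martingale under every measure in $\mathcal M^e(t)$, then $V''_-(t,\chi)$ exists a.s. and equals $-V'(t,\chi)/b$. In this case $1+u'_\pm(t,\chi)$ are finite and positive, and
$$
\frac{1+u'_+(t,\chi)}{1+u'_-(t,\chi)}=ab. \tag{23}
$$

*Proof.* For $h\ge0$ put $f_\pm(h)=|V'(t,\chi\pm h)/\rho_t-1|$. These functions are increasing. By (12), $f_\pm(h)/h$ is a.s. bounded and bounded away from zero for $0<h\le1$.

For an increasing $f$, the relation $\int_0^hf\sim\ell h^2/2$ as $h\downarrow0$ implies $f(h)\sim\ell h$. To see this, compare $f(h)$ with the averages of $f$ over $[h/c,h]$ and $[h,ch]$, and let $c\downarrow1$. So it suffices to find the asymptotics of $\int_0^hf_\pm$.

a) Choose $F_t$-measurable $h_n\in(0,1/n)$ along which $f_+(h)/h$ tends to its lower limit $\ell$. Lemma 3 gives a solution with $\xi_t=1$ and $\nu_t=\ell$. By (16), $a\le\ell$.

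Now take any $\xi\in\mathcal X$ and $h>0$. Prudence gives
$$
U(\Xi+h\xi_T)\ge U(\Xi)+\rho_T\big(h\xi_T-\tfrac12h^2\alpha\xi_T^2\big).
$$
The process $X+h\xi$ is a $Q(\chi+h)$-supermartingale. By (9) and (15), the conditional expectation of the left-hand side is at most $V(t,\chi+h)$. Hence $\int_0^hf_+\le ah^2/2$. Together with $a\le\ell$, this proves a).

b) Let $\ell$ now be the upper limit of $f_-(h)/h$. Lemma 3 gives a solution with $\xi_t=1$ and $\nu_t=\ell$. Then $\nu/\ell\in\mathcal N$, and (16) gives $b\le1/\ell$.

For the opposite bound, put $D=\Xi(\chi)-\Xi(\chi-h)\ge0$. By Lemma 1 b), $E^Q[D|F_t]=h$. Prudence gives $U(\Xi-D)\le U(\Xi)-\rho_T(D+\frac12\alpha D^2)$, and so
$$
\int_0^hf_-\ge\tfrac12E^Q[\alpha D^2|F_t]. \tag{24}
$$

In the definition of $b$ it suffices to use $\nu$ with $E^Q[\nu_T^2/\alpha]<\infty$. Indeed, $E^Q[1/\alpha]<\infty$ by (8) and (10), so we may replace $\nu$ by $1$ on the set where its cost exceeds $k$ and let $k\to\infty$.

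For such $\nu$, define $Q'\in\mathcal M^e(t)$ by $dQ'=\frac12(1+\nu_T)\,dQ$. By assumption $X(\chi)$ is a $Q'$-martingale, so $\Xi\in L^1(Q')$. Since $\widetilde U''$ is nonincreasing,
$$
\widetilde U(\rho_T(1+\nu_T))\le\widetilde U(\rho_T)-\rho_T\nu_T\Xi+\tfrac12\rho_T\nu_T^2/\alpha.
$$
Thus $Q'\in\mathcal M^e_U(t)$, and $X(\chi-h)$ is a $Q'$-supermartingale by (O2). It follows that $E^{Q'}[D|F_t]\ge h$, that is, $E^Q[\nu_TD|F_t]\ge h$.

The Cauchy–Schwarz inequality now gives $h^2\le b\,E^Q[\alpha D^2|F_t]$. By (24), $b>0$ and $\int_0^hf_-\ge h^2/(2b)$. Together with $\ell\le1/b$, this proves the formula for $V''_-$. Finally, (5) gives $1+u'_\pm=V''_\pm/U''(\chi+u)$, and (23) follows. ∎

**Theorem 3.** Let $A$ be nonincreasing, let the integral in (7) converge, and let $0<\varepsilon<1$. Then there are a market with $d=1$, $H=0$ and a continuous filtration, and an initial capital $x_0$ with optimal wealth $X$, such that:

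a) $0<1+u'_+(0,x_0)\le\varepsilon\,(1+u'_-(0,x_0))<\infty$.

b) There is a stopping time $\sigma$, bounded below by a positive constant, with the following property. For every $t<T$ we have $P(\sigma>t)>0$ and
$$
u'_+(t,X_t)<u'_-(t,X_t)\quad\text{a.s. on }\{t<\sigma\}.
$$

*Proof.* *Step 1. Parameters.* In this proof put
$$
s_n=(3/2)^n,\quad A_n=A(-s_n),\quad R_n=R(s_n),\quad K_n=\sqrt{A_nR_n},
$$
$$
\gamma_n=\sqrt{A_n/R_n},\qquad \beta_n=\frac{\gamma_n}{2\gamma_{n+1}}.
$$
The numbers $R_n$ are finite by (10), and the hypothesis gives $\sum1/K_n<\infty$. Since $A_{n+1}\ge A_n$ and $R_{n+1}\le\frac32R_n$, we have $0<\beta_n<2/3$. Concavity of $U$ gives
$$
w(z)\le C(1+|z|),\qquad z\le0. \tag{25}
$$

There are two-valued random variables $L_n$ and positive constants $c,C$, depending only on $U$, such that
$$
EL_n=-3s_n,\qquad Ew(L_n)\le Cs_n,\qquad r_n:=E\frac1{A(L_n)}\ge cR_n. \tag{26}
$$
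To construct them, note that $1/A$ is nondecreasing. So restricting the supremum that defines $R$ to $z\ge0$ loses at most the factor $1+w(0)$. Hence there is $z_n\ge0$ with $\kappa_n/A(z_n)\ge cR_n$, where
$$
\kappa_n=\frac{s_n}{2(s_n+w(z_n))}.
$$
Let $L_n=z_n$ with probability $\kappa_n$, and choose its other value so that the mean is $-3s_n$. We have $\kappa_n\le1/2$ and $\kappa_nz_n\le\kappa_nw(z_n)\le s_n/2$. So the other value lies in $[-7s_n,0]$, and (25) gives (26).

*Step 2. The market.* Let $(W^1,W^2)$ be a planar Brownian motion under a measure $Q$, with its augmented filtration, and let $S=W^1$. Fix a large integer $n_0$ and times $0=t_{n_0}<t_{n_0+1}<\dots\uparrow T$. Divide each interval $[t_n,t_{n+1}]$, called round $n$, into three equal parts.

We define a wealth process $X$ starting from $x_0=-2s_{n_0}$. If round $n$ is reached, it begins with wealth $-2s_n$ and proceeds as follows.

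1. The increment of $W^1$ over the first part decides a fair bet. If the bet is won, wealth becomes $-s_n$ and stays there. If it is lost, wealth becomes $-3s_n=-2s_{n+1}$.
2. After a loss, the increment of $W^2$ over the second part decides a coin with success probability $\beta_n$. Wealth does not move.
3. After a success, wealth stays constant and round $n+1$ is reached. After a failure, wealth moves to $L_n$, realized as a function of the increment of $W^1$ over the third part, and stays there.

Each move of wealth is replicated by a bounded stochastic integral with respect to $W^1$. Almost surely only finitely many rounds are reached, so $X$ is a wealth process on $[0,T]$. It is bounded on $[0,t]$ for each $t<T$. Put $\Xi=X_T$, and let $\sigma$ be the first time that a bet is won or a coin fails. Then $\sigma$ is bounded below by a positive constant, and $Q(\sigma>t)>0$ for $t<T$.

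Round $k$ is reached with probability at most $2^{n_0-k}$. Since $\sum2^{-k}s_k<\infty$, (25) and (26) give $E^Qw(\Xi)<\infty$. Define $P\sim Q$ by
$$
\frac{dP}{dQ}=\frac{y}{U'(\Xi)},
$$
where $y$ is the normalizing constant. Then $EG(\Xi)<\infty$, so $Q\in\mathcal M^e_U$. With $H=0$ this is a market. Its filtration is continuous because $P\sim Q$.

Let $t<T$ and $Q'\in\mathcal M^a(t)$. By Lévy's theorem, $W^1$ is a Brownian motion on $[t,T]$ under $Q'$, relative to the whole filtration. So in the rounds that start after $t$, the bets are fair and the variables $L_k$ keep their conditional laws. For $t_k\ge t$ this gives
$$
E^{Q'}|X_T-X_{t_k}|\le C_t\sum_{j\ge k}2^{-j}s_j\to0\qquad(k\to\infty).
$$
Hence $X$ is a $Q'$-martingale on $[t,T]$. Thus (O1) and (O2) hold, and $X$ is the optimal wealth from every $(t,X_t)$. Formula (23) applies at each of these points.

*Step 3. The costs.* Start at time $t_n$, on the event that round $n$ is reached. For $k\ge n$ put
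$$
\beta_{n,k}=\beta_n\cdots\beta_{k-1}=2^{n-k}\gamma_n/\gamma_k.
$$
Under $Q$, the bet of round $k$ is reached and won with conditional probability $2^{n-k-1}\beta_{n,k}$. The coin of round $k$ is reached and fails with conditional probability $2^{n-k-1}\beta_{n,k}(1-\beta_k)$.

Let $\xi$ start from $1$ and stake everything on the loss of each bet. So it doubles after each loss and vanishes after a win. When the coin of round $k$ fails, let it replicate $2^{k-n+1}/(r_kA(L_k))$. Its expected terminal value is $\sum_{k\ge n}\beta_{n,k}(1-\beta_k)=1$, so $\xi\in\mathcal X$. Its cost is
$$
a_n=\sum_{k\ge n}2^{n-k-1}\beta_{n,k}(1-\beta_k)\frac{4^{k-n+1}}{r_k}
=2\gamma_n\sum_{k\ge n}\frac{1-\beta_k}{\gamma_kr_k}\le\frac{2\gamma_n}c\sum_{k\ge n}\frac1{K_k}.
$$

Let $\nu$ start from $1$ and move only during the coins, as a stochastic integral with respect to $W^2$. It is multiplied by $1/\beta_k$ when the coin of round $k$ succeeds and vanishes when it fails. Its expected terminal value is $\sum_{k\ge n}2^{n-k-1}=1$, so $\nu\in\mathcal N$. Its cost is
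$$
b_n=\sum_{k\ge n}\frac{2^{n-k-1}}{\beta_{n,k}A_k}=\frac1{2\gamma_n}\sum_{k\ge n}\frac1{K_k}.
$$
Therefore
$$
a_nb_n\le\frac1c\Big(\sum_{k\ge n}\frac1{K_k}\Big)^2.
$$
Choose $n_0$ so large that $a_nb_n\le\varepsilon$ for all $n\ge n_0$. Then (23) gives a).

*Step 4. Intermediate times.* Let $t$ lie in round $n$, and work on $\{t<\sigma\}$. By (23), it suffices to find $\xi\in\mathcal X$ and $\nu\in\mathcal N$ whose costs have product less than $1$. In the third part of the round, the pair constructed for round $n+1$ does this.

In the second part, let $\beta\in(0,1)$ be the conditional $Q$-probability of success. Keep $\xi=1$ during the coin. Let $\nu$ end the coin at values proportional to $1/r_n$ on failure and $1/b_{n+1}$ on success. After a failure, let $\xi$ replicate $1/(r_nA(L_n))$ and keep $\nu$ constant. After a success, follow multiples of the pair for round $n+1$. The costs are
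$$
\bar a=\frac{1-\beta}{r_n}+\beta a_{n+1},\qquad \bar b=\Big(\frac{1-\beta}{r_n}+\frac\beta{b_{n+1}}\Big)^{-1}.
$$
Since $a_{n+1}<1/b_{n+1}$, we have $\bar a\bar b<1$.

In the first part, take $\bar a,\bar b$ with $\beta=\beta_n$, and let $\vartheta\in(0,1)$ be the conditional $Q$-probability of losing the bet. Keep $\nu=1$ during the bet. Let $\xi$ end the bet at values proportional to $1/A_n$ on a win and $1/\bar a$ on a loss. After a win keep both constant, and after a loss follow multiples of the preceding pair. The costs are
$$
\Big(\frac{1-\vartheta}{A_n}+\frac{\vartheta}{\bar a}\Big)^{-1}\qquad\text{and}\qquad\frac{1-\vartheta}{A_n}+\vartheta\bar b.
$$
Their product is again less than $1$. This proves b). ∎

**Remark 2.** If $U\in C^3$, this market satisfies all hypotheses of the existence result of [9]. So the optimal wealth generates a solution of (3), and $Y_t=u(t,X_t)$ by (15). Yet the quantity $V''(t,X_t)$ in (4) does not exist on $\{t<\sigma\}$. The two martingales of Step 3 start from $1$ and satisfy $\xi_T\nu_T=0$, so their product is a strict local martingale.

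**Theorem 4.** Let the absolute risk aversion $A$ be nonincreasing. The following statements are equivalent.

a) Condition (7) holds.

b) In every market and for every $t$, almost surely $u(t,\cdot)\in C^1(\mathbb R)$ and $1+u'>0$.

c) The function $u(0,\cdot)$ is differentiable in every market with $d=1$, $H=0$ and a continuous filtration.

*Proof.* The utility is prudent, so (10) holds, and $B(s)\le A(-s)$. Hence a) implies b) by Theorem 1. Clearly b) implies c). By Theorem 3, c) implies a). ∎

The test simplifies when the ratio $U'U'''/(U'')^2$, which appears in the generator of (3), has a limit.

**Corollary.** Let $U\in C^3$, let $A$ be nonincreasing, and suppose that $U'U'''/(U'')^2$ has a limit, finite or infinite, at $+\infty$. Then the decoupling field is differentiable in every market if and only if
$$
\int_0^\infty\frac{A(x)^{3/2}}{\sqrt{A(-1/U'(x))}}\,dx=\infty. \tag{27}
$$
If in addition $A$ is bounded, the condition is $\int_0^\infty A(x)^{3/2}dx=\infty$.

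*Proof.* Put $r=1/A$. Then $r'=U'U'''/(U'')^2-1\ge0$ has a limit at $+\infty$.

Suppose that the limit is $0$. Then $xA(x)\to\infty$, so $U'(x)=O(x^{-2})$ and $G$ is bounded on $[0,\infty)$. Also $(rU')'=(r'-1)U'$, so $rU'$ is eventually decreasing. Let $x$ be large and $s=1/U'(x)$. In the supremum that defines $R(s)$, the terms with $z\le x$ are at most $r(x)$. The terms with $z\ge x$ are at most $s\,r(z)U'(z)\le r(x)$. The term $z=x$ equals $r(x)/(1+G(x))$. So $R(s)$ is comparable to $r(x)$. Since $ds/s=A(x)\,dx$, conditions (7) and (27) are equivalent.

Suppose that the limit is positive. Then $A(x)\le C/x$ for large $x$, so the integral in (27) converges. This bound also gives $w(x)\le Cx^k$ for some $k$ and all large $x$. Taking $z=s^{1/k}$ in (6), we get $R(s)\ge cs^{1/k}$. So the integral in (7) converges too. ∎

**Examples.**

1. Let $A$ be smooth and nonincreasing, with $A(x)=(\log|x|)^\kappa$ near $-\infty$ and $A(x)=x^{-\beta}$ near $+\infty$, where $\kappa\ge0$ and $0\le\beta<1$. The integrand in (27) is of order $x^{-3\beta/2-\kappa(1-\beta)/2}$. So the decoupling field is differentiable in every market if and only if
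$$
\kappa+\frac{\beta}{1-\beta}\le2.
$$

2. Let $(U')^{-1}(y)=1/y-\log y$. Up to an additive constant, $U$ is the sup-convolution of $-e^{-x}$ and $\log x$. Here $A=U'/(1+U')$ is bounded and decreasing, $(1/A)'\to1$, and $A(x)\sim1/x$ at $+\infty$. So (27) fails, and Theorem 3 gives a market with a kink although $U$ is real-analytic.
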